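# Better Lower Bounds Can Slow Fixed-Step Variants of Todd's Low-Complexity Algorithm to Θ(nt) Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao [8] modifies Todd's low-complexity algorithm by feeding an improved lower bound into the search direction. One of the resulting fixed-step methods, Algorithm 2a, is stated there to attain precision $t$ in $O(\sqrt n\,t)$ iterations. We show that it does not. For a constant $\kappa>0$, all large $n$ and $240\le t\le\kappa n$, we construct a linear program with $n$ inequalities in four variables on which Algorithm 2a takes $\Theta(nt)$ iterations. The run starts on the central path, with potential parameter $q=n+\sqrt n$ and no initial bound. The lower estimate extends to a class of monotone potential-reducing methods with the same bound update, step lengths between a positive constant and $1/2$, and any $q\in[n+\sqrt n,2n]$. Unrestricted line searches are not covered.

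**Key words.** Linear programming, interior-point algorithm, potential function, worst-case complexity.

## 1 Introduction

Primal potential-reduction methods, which go back to Karmarkar [7], are steered by a lower bound on the optimal value. With $q=n+\sqrt n$, the method of Gonzaga [6] attains precision $t$ in $O(nt)$ iterations, and those of Ye [13] and Freund [5] do so in $O(\sqrt n\,t)$. Todd [11] obtained the latter complexity with a particularly simple choice between affine scaling and centering.

Liao [8] derives several variants of Todd's algorithm and combines them with a bound generator called LB 2. The line-search variants that use LB 2 in the search are assigned the complexity $O(nt)$, while the fixed-step variants are said to keep $O(\sqrt n\,t)$. The paper closes by suggesting that better bound generators give more efficient algorithms.

We show that in the worst case the opposite can happen. Liao's Algorithm 2 uses no lower bound and needs $O(\sqrt n\,t)$ iterations. Algorithm 2a differs from it only in using LB 2, and on our examples it needs $\Theta(nt)$ iterations, for $240\le t\le\kappa n$. Since $O(nt)$ always holds from a central start with bounded duality gap, this determines its worst case for such starts in that range.

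The closest earlier result we know is that of Powell [10], who showed that Karmarkar's algorithm can take about $n/20$ iterations on a discretized circle. Bertsimas and Luo [3] proved that $O(\sqrt n\,t)$ is tight for several potential-reduction algorithms. Lower bounds of order $\ln n$, $n^{1/3}$ and $n^{1/2-\varepsilon}$ for other methods are due to Anstreicher [2], Todd and Ye [12], and Mut and Terlaky [9], respectively. The exponential examples of Allamigeon et al. [1] have exponentially large $t$ and are consistent with $O(\sqrt n\,t)$. We know of no published lower bound of order $nt$ for a fixed-step method with $q=n+\sqrt n$ and a central start.

The idea of making the iterates creep along a polygon is Powell's. We also use repeated constraints, as in Deza, Nematollahi and Terlaky [4], and geometrically separated scales, as in [1]. Two further ingredients are needed. The second-order error of a fixed step holds the iterates against the polygon, and the jumps of LB 2 send them along the *same* polygon $\Omega(t)$ times.

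Section 2 defines the class of algorithms. Section 3 gives the example and its basic properties, and Section 4 counts the iterations.

## 2 The bounded-step model

Consider
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad x\in\mathbb R^n, \tag{P}$$
with a positive feasible point, a nonempty bounded optimal set, a nonconstant objective, and optimal value $v(P)$. At an iterate $x>0$, let $X=\operatorname{diag}(x)$, and let $c_p$ and $e_p$ be the projections of $Xc$ and of the all-ones vector $e$ onto the null space of $AX$. Put
$$d_\beta=e_p-\beta c_p,\qquad \alpha=c_p^Te_p/\|c_p\|^2 .$$
For $\beta>0$ define
$$\pi_j=\frac{1-(d_\beta)_j}{x_j},\qquad z(\beta)=c^Tx-\frac{\pi^Tx}{\beta}.$$
The vector $c-\pi/\beta$ lies in the row space of $A$. We call $\beta$ *admissible* if $\pi\ge0$, in which case $z(\beta)\le v(P)$. The generator in [8, 11] is the following.

**LB 2.** Replace the current bound $z$ by the larger of $z$ and $\sup\{z(\beta):\beta\text{ admissible}\}$.

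All our runs start on the central path with $z=-\infty$, so $z$ is finite after the first update. We write
$$\hat\beta=\frac{q}{c^Tx-z},\qquad \phi^P_q(x,z)=q\ln(c^Tx-z)-\sum_j\ln x_j .$$

**Bounded-step algorithm** (parameters $\Lambda\ge1$, $0<\lambda_0\le\frac12$, $n+\sqrt n\le q\le2n$). At each iterate apply LB 2. Then move to $x^+=X(e+\lambda d_{\beta'}/\|d_{\beta'}\|)$, where $\beta'$ and $\lambda$ are chosen in any way such that

- (S1) $\beta'\ge\max\{\alpha,\hat\beta\}$ and $\|d_{\beta'}\|\le\Lambda\min_{\beta\ge\hat\beta}\|d_\beta\|$;
- (S2) $\lambda_0\le\lambda\le\frac12$;
- (S3) $\phi_q^P(x^+,z)\le\phi_q^P(x,z)$.

Since $\beta'\ge\alpha$, the objective never increases.

**Lemma 2.1** *After the update, $\|d_\beta\|\ge1$ for all $\beta\ge\hat\beta$. Hence $\gamma:=\lambda/\|d_{\beta'}\|\le\frac12$. With $d=d_{\beta'}$ and its multipliers $\pi$,*
$$\frac1{x_j^+}=\frac{1-\gamma}{x_j}+\gamma\pi_j+\frac{\xi_j}{x_j},\qquad \xi_j\ge\tfrac23(\gamma d_j)^2,\quad \sum_j\xi_j\le\tfrac12. \tag{1}$$

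Proof. If $\beta>0$ and $\|d_\beta\|<1$, then $\beta$ is admissible and $c^Tx-z\le(n-e^Td_\beta)/\beta<q/\beta$. Thus $\beta<\hat\beta$. Equation (1) holds with $\xi_j=(\gamma d_j)^2/(1+\gamma d_j)$. □

We now place Liao's algorithms in this class. The parameter $a_\delta$ of [8] is zero or satisfies $\|d_{a_\delta}\|=0.4$. The parameter $\omega$ of [8] equals $\max\{0,\alpha\}$ or satisfies $\|d_\omega\|<\frac12$. By Lemma 2.1, the two fixed-step variants therefore read as follows, with $q=n+\sqrt n$.

**Algorithm 2a.** $\beta'=\hat\beta+\|d_{\hat\beta}\|/\|c_p\|$ and $\lambda=0.25$.

**Algorithm 1c′.** $\beta'=\max\{\alpha,\hat\beta\}$ and $\lambda=0.4$.

The modification defining Algorithm 1c in [8] carries the side condition $c^Tx-z\ge x^Ts(x)$, where $s(x)$ is an implicit dual slack that the algorithm does not compute. The prime indicates that we omit this condition. Algorithm 2a is stated in [8] without it.

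**Proposition 2.2** *Algorithms 2a and 1c′ are bounded-step algorithms with $\Lambda=2$ and $\lambda_0=\frac14$. From a central pair $(x^0,s^0)$ they satisfy*
$$c^Tx^k-v(P)\le (x^0)^Ts^0\exp(-k/(12q)).$$

Proof. For Algorithm 1c′, $\beta'$ attains the minimum in (S1), and $d_{\beta'}^Td_{\hat\beta}=\|d_{\beta'}\|^2$ because $d_\alpha\perp c_p$.

For Algorithm 2a, $\beta'\ge\hat\beta+|\alpha-\hat\beta|$ and $\|d_{\beta'}\|\le2\|d_{\hat\beta}\|$. If $\hat\beta<\alpha$, then $0\le(\beta'-\alpha)\|c_p\|\le\|d_\alpha\|$, so $\|d_{\beta'}\|\le\sqrt2\|d_\alpha\|$. This proves (S1). Also $d_{\beta'}$ is the sum of $d_{\hat\beta}$ and a vector of the same length, so $d_{\beta'}^Td_{\hat\beta}=\frac12\|d_{\beta'}\|^2$.

A step $\lambda$ along a unit direction $d$ lowers $\phi^P_q$ by at least $\lambda d^Td_{\hat\beta}-\lambda^2/(2(1-\lambda))$; see [13]. By Lemma 2.1 this is at least $1/12$ for both algorithms. Raising $z$ only lowers $\phi_q^P$. Finally, $(x^k)^Ts^0\le(x^0)^Ts^0$ means $\sum_jx_j^k/x_j^0\le n$, so $\sum_j\ln x_j^k\le\sum_j\ln x^0_j$. The bound follows. □

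## 3 The example

Fix $B=10^3$, $R=B^4$ and $\theta=B^{-2}$. The letters $\kappa$ and $K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\Lambda$ and $\lambda_0$. We choose $\varepsilon>0$ small in terms of these constants, and then $n$ large. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly in everything else.

Let $W=\lfloor n/10\rfloor$, $M=\lceil\varepsilon^3n\rceil$, and let $T$ be an integer with $3\le T\le\varepsilon^5n$. Choose rational nodes $0=p_0<\dots<p_M=1$ with $|Mp_j^3-j|\le1/n$. For $\ell=0,\dots,T$ put
$$L_{2\ell}=R^{-\ell}(1-\theta p)+R^\ell g,\qquad L_{2\ell+1}=\tfrac14R^{-\ell}(1+p)+BR^\ell g .$$
We minimize $g$ over $v=(g,u,p,y)$, requiring the following slacks to be nonnegative.

| Name | Slack | Number | Multiplier |
|---|---|---|---|
| floor | $u$ | $W$ copies | $\pi_U$ (total) |
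| roofs | $r_i=L_i-u$ | $i=0,\dots,2T+1$ | $\rho_i$ |
| walls | $p$ and $1-p$ | 2 | $\pi_-$ and $\pi_+$ |
| tangents | $w_j=y-2p_jp+p_j^2$ | $j=0,\dots,M$ | $\nu_j$ |
| cap | $1-\varepsilon^2y$ | $W'$ copies | $\pi_Y$ (total) |

Here $W'$ makes the total number $n$, so $8W\le W'\le9W$. Taking the slacks as the variables $x_j$ gives a problem (P) with $n-4$ equations and $c^Tx=g$. Its optimal set is nonempty and bounded. The point $v=0$ is feasible, so $v(P)\le0$.

The starting point $x^0$ maximizes $\sum_j\ln x_j$ on the slice $g=R^{-2}$. It is the central point with parameter $\beta_0=\sum_ib_i/r_i$, where we write $L_i=a_i(1+\sigma_ip)+b_ig$.

The floor presses the iterates against the lowest roof. As $g$ falls, even roofs push $p$ toward $0$ and odd roofs push it toward $1$. The cap presses $(p,y)$ against the polygon formed by the tangents.

For a displacement $\Delta$ of $v$, let $\Delta x_j$ be the change in slack $j$, and put $\|\Delta\|^2=\sum_j(\Delta x_j/x_j)^2$. The displacement *belonging to* $\beta$ has $\Delta x_j/x_j=(d_\beta)_j$. A tilde denotes evaluation at $\tilde v=v-\Delta$. Then $\pi_j=\tilde x_j/x_j^2$, so $\beta$ is admissible exactly when $\tilde v$ is feasible.

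The function $\sum_j\pi_jx_j(v)-\beta g$ is constant in $v$. Its coefficients give
$$\sum_ib_i\rho_i=\beta,\quad \sum_i\rho_i=\pi_U,\quad \sum_j\nu_j=\varepsilon^2\pi_Y,\quad \pi_--\pi_+-2\sum_jp_j\nu_j+\Phi=0, \tag{2}$$
where $\Phi=\sum_ia_i\sigma_i\rho_i$. Its value at $v=0$ gives
$$-\beta z(\beta)=\pi_Y+\pi_++\sum_jp_j^2\nu_j+\sum_ia_i\rho_i. \tag{3}$$

From now on we consider only iterates with $R^{-2T}\le g\le R^{-2}$. Let $L=\min_jL_j$ be attained at $i$. This index is neither the first nor the last. Consecutive coefficients satisfy $4\le a_j/a_{j+1}\le R$ and $B\le b_{j+1}/b_j\le R$. Comparing $L_i$ with its two neighbors, and then summing geometric series, gives
$$L\le Kb_ig,\qquad L\le3a_{i-1},\qquad \sum_j1/L_j\le K/L. \tag{4}$$
Put $G=\sum_j1/w_j$. Let $J$ be the set of walls, tangents and caps, and let $\|\Delta\|_J$ be the norm restricted to $J$. It depends only on $(\Delta p,\Delta y)$.

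**Lemma 3.1** *The following hold at every iterate of a bounded-step algorithm.*

*(a) $L-u\le Ku/n$, $G\ge\varepsilon^2n/2$ and $y\le2$.*

*(b) Every $\Delta$ satisfies $|\Delta p|+|\Delta y|\le K\|\Delta\|_J/\sqrt M$ and $|\Delta g|/g+|\Delta u|/u\le K\|\Delta\|/\sqrt M$.*

*(c) $\|d_\beta\|\le Kn/\sqrt M$ for $\beta=\beta'$ and for $0<\beta\le20n/g$.*

Proof. Let $\bar u=\min_j(a_j+b_jg)$. Then $\bar u/2\le L\le2\bar u$, and $\bar u$ does not increase along the run. We prove by induction that
$$D:=\frac Wu-\sum_j\frac1{r_j}\le\frac{n^{3/4}}{\bar u},\qquad D':=\frac{\varepsilon^2W'}{1-\varepsilon^2y}-G\le n^{3/4}. \tag{5}$$
At $x^0$ both $D$ and $D'$ vanish. Assume (5) at some iterate.

If $u\le L/2$, then (4) gives $D\ge(2W-K)/L$, which is impossible. So $u>L/2$ and $\sum_j1/r_j\ge W/(2u)$. By (4), the roofs with $L_j\ge2L$ contribute at most $K/u$ to this sum, and there are at most $K$ others. Hence $L-u=\min_jr_j\le Ku/n$. The bound on $G$ follows from (5) and $y=w_0>0$. If $y>2$, then every $w_j$ exceeds $1$ and $G\le M+1$, a contradiction. This proves (a).

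We have $w_j\le3$, and each of $[0,\frac12]$ and $[\frac34,1]$ contains a fixed fraction of the nodes. This gives the first part of (b). The floor gives $|\Delta u|\le u\|\Delta\|/\sqrt W$. For the lowest roof, $b_i\Delta g=\Delta r_i+\Delta u-a_i\sigma_i\Delta p$, so (a) and (4) give the bound on $\Delta g$.

Thus $\|c_p\|\le Kg/\sqrt M$. Part (c) follows from $\|d_\beta\|\le\sqrt n+\beta\|c_p\|$, from $\hat\beta\le2n/g$, and from (S1).

Finally, (1) and (2) give $D^+\le(1-\gamma)D+2/\bar u$ and $D'^+\le(1-\gamma)D'+1$. By (c), $\gamma n^{3/4}\ge2$ for large $n$, so (5) persists. □

In particular, one step changes $p$ by $O(M^{-1/2})$ and $g$ by a factor $1-o(1)$. Also $\beta_0\ge\kappa n$, so the initial duality gap $n/\beta_0$ lies between $R^{-2}$ and $K$.

**Lemma 3.2** *Let $\beta$ be admissible and let $i$ be the lowest roof. Then $\tilde u\le3a_{i-1}$, $|\Delta g|/g+|\Delta u|/u+|\Delta p|\le K$, and $W\le\pi_Y\le9.1W$.*

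Proof. By (2) and Lemma 3.1(a),
$$\tilde r_i=\rho_ir_i^2\le\pi_Ur_i^2=W\tilde u\,r_i^2/u^2\le\tilde u .$$
Hence $-2a_i\le b_i\tilde g\le2\tilde u$. Roof $i-1$ then gives $\tilde u\le2a_{i-1}+2\tilde u/B$. The first two claims follow from this, (4) and $0\le\tilde p\le1$.

Since $\tilde y\ge0$ and $y\le2$, we have $\pi_Y\le9.1W$. Moreover $\tilde w_j\ge\tilde y-1$ and $\sum_jw_j^{-2}\ge G^2/(M+1)\ge\varepsilon n/5$, whereas $\sum_j\tilde w_j/w_j^2=\varepsilon^2\pi_Y\le\varepsilon^2n$. So $\tilde y\le2$, and therefore $\pi_Y\ge W$. □

Call a roof *far* if $r_i\ge L_i/2$. Let $\beta$ be admissible or as in Lemma 3.1(c). Then $|\Delta g|/g+|\Delta u|/u+|\Delta p|\le K\varepsilon^{-3}$, so each far roof has $|\rho_i|\le K\varepsilon^{-3}/L_i$. Since $T\le\varepsilon^5n$,
$$\sum_{i\text{ far}}(a_i+b_ig+u)|\rho_i|=O(\varepsilon^2n). \tag{6}$$

We next describe how $(p,y)$ responds to $\Phi$. Let $\mathcal H$ be the $2\times2$ matrix of the quadratic form $\|\cdot\|_J^2$, and put
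$$H=\min_{\Delta y}\|(1,\Delta y)\|_J^2,\qquad N=\max\Big\{\sum_{j\in J}\frac{\Delta x_j}{x_j}:\|\Delta\|_J\le1\Big\}.$$
The last two equations of (2) say that $\mathcal H(\Delta p,\Delta y)=\sum_{j\in J}\nabla x_j/x_j+(\Phi,0)$. For any value of $\Phi$, the solution of this system satisfies
$$|\Delta p-\Phi/H|\le N/\sqrt H,\qquad \|\Delta\|_J\le N+|\Phi|/\sqrt H. \tag{7}$$
Using Cauchy–Schwarz for the walls and tangents, and Lemma 3.1(b) for the caps, we get
$$N\le\sqrt{M+3}+K\varepsilon^2n/\sqrt M\le K\sqrt{\varepsilon n}. \tag{8}$$
Sharper estimates hold close to the polygon.

**Lemma 3.3** *Suppose $p\le\frac12$ and $G\ge h^{-2}\ge\varepsilon^2n/3$, where $h=1/(Mp^2)$.*

*(a) Every $\Delta$ satisfies $|\Delta p|+|\Delta y|\le Kh\|\Delta\|_J$ and $\sum_j(\Delta w_j)^2/w_j^3\ge\kappa(\Delta p)^2/h^4$.*

*(b) If also $G\le2h^{-2}$, then $\kappa h^{-2}\le H\le Kh^{-2}$ and $N\le K\varepsilon^2nh$.*

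Proof. The hypothesis gives $p\ge n^{-1/4}$ and $h/p=o(1)$. So the nodes within $2h$ of $p$ have spacing $(1+o(1))h/3$. The number of nodes in $[0,s]$ differs from $Ms^3$ by at most $2$. Hence, for $F$ of bounded variation,
$$\Big|\sum_jF(p_j)-3M\int_0^1F(s)s^2\,ds\Big|\le K(\operatorname{Var}F+\sup|F|). \tag{9}$$
Write $w_j=\eta+(p-p_j)^2$ with $\eta=y-p^2$. If $\eta>0$, apply (9) to $F(s)=1/(\eta+(p-s)^2)$ and use $s^2\le2p^2+2(p-s)^2$. This gives
$$G\le K\big(1/(h\sqrt\eta)+M+1/\eta\big).$$
As $KM\le h^{-2}/2$, we conclude that $\eta\le Kh^2$, whatever the sign of $\eta$.

Take two nodes $p_i,p_j$ within $h$ of $p$ and at least $h/4$ apart. Their slacks are at most $Kh^2$. With $\Delta\eta:=\Delta y-2p\Delta p$ we have $\Delta w_j=\Delta\eta+2(p-p_j)\Delta p$, so
$$|\Delta w_i|+|\Delta w_j|\ge\kappa(h|\Delta p|+|\Delta\eta|).$$
This proves (a), the lower bound on $H$, and $|\Delta\eta|\le Kh^2\|\Delta\|_J$.

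In case (b), every $w_j\ge h^2/2$ and some node lies within $h/5$ of $p$, so $\eta\ge h^2/4$. Then
$$H\le\|(1,2p)\|_J^2\le4G+p^{-2}+4+K\varepsilon^4n\le Kh^{-2}.$$
Now apply (9) to $F(s)=(p-s)/(\eta+(p-s)^2)$. Its variation and supremum are $O(1/h)=O(M)$. Also $|F(s)(s^2-p^2)|\le2$, and
$$p^2\int_0^1F(s)\,ds=\frac{p^2}2\ln\frac{\eta+p^2}{\eta+(1-p)^2}=O(1).$$
Thus $S:=\sum_j(p-p_j)/w_j=O(M)$. For $\|\Delta\|_J\le1$,
$$\sum_{j\in J}\frac{\Delta x_j}{x_j}=G\Delta\eta+\Big(2S+\frac1p-\frac1{1-p}\Big)\Delta p-\frac{\varepsilon^2W'\Delta y}{1-\varepsilon^2y}\le K(1+Mh+\varepsilon^2nh).$$
Since $1\le Mh\le\varepsilon^2nh$, the bound on $N$ follows. □

## 4 The number of iterations

Fix $\ell\in\{2,\dots,T-1\}$. Multiply $g$ and $z$ by $R^{2\ell}$, multiply $u$ and the roof slacks by $R^\ell$, and divide $\beta$ by $R^{2\ell}$. The algorithm, Lemmas 3.1–3.3 and (2)–(8) are invariant under this scaling. Renumber the roofs so that roofs $2\ell$ and $2\ell+1$ become
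$$r_0=1-\theta p+g-u,\qquad r_1=\tfrac14(1+p)+Bg-u .$$
We keep these coordinates through Proposition 4.4.

The *zone* is the range $1/(20B)\le g\le B^3$. In it, $u$ lies between two positive constants and all roofs other than $0$ and $1$ are far. Whenever $g\ge1$, in the zone or above it, all roofs $i\ge1$ are far. By (2) and (6), in the zone and for the values of $\beta$ covered by (6),
$$\rho_0+\rho_1=\pi_U+O(\varepsilon^2n),\quad \rho_0+B\rho_1=\beta+O(\varepsilon^2n),\quad \Phi=\tfrac14\rho_1-\theta\rho_0+O(\varepsilon^2n). \tag{10}$$
If $g\ge1$, then in addition $\rho_1=O(\varepsilon^2n)$. We write $\chi=\frac14+\theta B$.

We first limit the bounds that LB 2 can find.

**Lemma 4.1** *Let $\beta$ be admissible at an iterate.*

*(a) If $g>B^3$, then $z(\beta)\le-B$.*

*(b) In the zone, if $g\ge1$ or $p\le\frac12$, then $z(\beta)\le-\frac12$.*

*(c) If $1\le g\le B^3$ and $z(\beta)>-B$, then $p\le K_1/\sqrt n$ for a constant $K_1$.*

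Proof. By (3) and Lemma 3.2, $-\beta z(\beta)\ge W+\sum_ia_i\rho_i$.

(a) If roof $0$ is far, then $\rho_0=O(\varepsilon^2n)$. Otherwise $g/2<u\le L_{-1}\le R/2+Bg/R$. This forces $g\le2R$, so the lowest roof is $-1$ or $0$. Lemma 3.2 then gives $\tilde u\le3R$ and $\rho_0\le W\tilde u/u^2\le12W/B^2$. Since $a_i\ge Bb_i$ for $i\le-1$, in both cases
$$B\beta\le\sum_{i\le-1}a_i\rho_i+12W/B+O(\varepsilon^2n)\le-\beta z(\beta).$$

(b) If $p\le\frac12$, then $\pi_+\le4$, and (2) gives $\Phi\le4+2\varepsilon^2n$. So under either hypothesis $\rho_1\le4\theta\rho_0+O(\varepsilon^2n)$. By (10), $\beta\le2(\rho_0+W)\le-2\beta z(\beta)$.

(c) Here $\beta\ge W/B$. By (2) and (10), $p^{-2}\ge\pi_-\ge-\Phi=\theta\beta+O(\varepsilon^2n)\ge\kappa n$. □

Next we show that the iterates cannot quickly run far ahead of the bound.

**Lemma 4.2** *Consider at most $\varepsilon^4n$ consecutive steps within the zone, all using bounds $z\le\zeta<0$. Over these steps $E_\zeta:=q\ln(g-\zeta)-W\ln u$ increases by at most $W/10$.*

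Proof. Since $g$ does not increase, (S3) also holds with $\zeta$ in place of $z$. So the increase of $E_\zeta$ is at most that of $\sum\ln x_j$, summed over the slacks other than the floor. The caps contribute $O(\varepsilon^2n)$, and the roofs other than $0$ and $1$ contribute $O(T)$.

Let $p_i$ be the node nearest to $p$ at the first of these iterates. There, for $|j-i|\ge2$,
$$w_j>w_j-w_i=(p_j-p_i)(p_j+p_i-2p)\ge\Big(\frac{|j-i|-1}{4M}\Big)^2 .$$
As $w_j\le3$ throughout, these tangents contribute $O(M)$. At most seven slacks remain, and each grows by a factor of at most $3/2$ per step. The total is $O(\varepsilon^2n)$. □

The next lemma holds the iterates against the polygon.

**Lemma 4.3** *Let $K_0$ be a sufficiently large constant. Suppose that an iterate in the zone has $g\le1$ and $p\le\frac12$, and that its updated bound lies in $[-1.1,-\frac12]$. If it satisfies*
$$r_1\le K_0/n,\qquad G\ge M^2p^4, \tag{11}$$
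*then so does the next iterate.*

Proof. By Lemma 3.1(a), $\frac14+g-o(1)\le u\le1+g$. As $10W\le q\le21W$, we get $\frac15\le u\le2$ and
$$2W/u\le\hat\beta\le42W/u .$$
Let $\Delta$ and the multipliers belong to $\beta'$. We claim that
$$\rho_1\ge\kappa n,\qquad\text{and either }\Phi\ge\kappa n\text{ or }\Delta p\ge1, \tag{12}$$
with $\kappa$ independent of $K_0$.

By (10), $\Phi=(\frac14+\theta)\rho_1-\theta\pi_U+O(\varepsilon^2n)$. If $\pi_U\le1.5W/u$, then (10) gives $\rho_1\ge W/(3Bu)$, and so $\Phi\ge\kappa n$. If $\pi_U>1.5W/u$ and $\rho_1\ge\pi_U/2$, then again $\rho_1$ and $\Phi$ are at least $\kappa n$.

In the remaining case $\rho_0\ge W/3$ and $\Delta u\le-u/2$. Moreover,
$$\Delta r_0=r_0-\rho_0r_0^2\le\frac1{4\rho_0}=o(1),\qquad \Delta r_1\ge-\pi_Ur_1^2=-o(1),$$
where we used $\pi_U\le K\varepsilon^{-3}n$. Eliminating $g$ between the two roofs gives
$$\chi\Delta p=-(B-1)\Delta u-B\Delta r_0+\Delta r_1,$$
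so $\Delta p\ge1$. By (7) and (8), $\Phi\ge H-N\sqrt H\ge-N^2/4\ge-K\varepsilon n$. Then (10) gives $\rho_1\ge4\theta\rho_0-K\varepsilon n\ge\kappa n$. This proves (12).

By (1), $1/r_1^+\ge\min\{1/r_1,\kappa n\}$. So the first half of (11) persists when $K_0\ge1/\kappa$.

We also need an upper bound on $\|d_{\beta'}\|$. If $\pi'$ is any solution of (2) for some $\beta$, then $d_\beta$ is the projection of $e-X\pi'$. Choose $\pi'_j=1/x_j$ for the floor and for the roofs other than $0$ and $1$. Put $\rho'_0=0$, and let the second equation of (2) determine $\rho_1'=W/u-O(T)$. The resulting $\beta$ is at least $BW/u-O(T)\ge\hat\beta$, and the resulting $\Phi'$ is $O(n)$. Take the multipliers in $J$ from the system preceding (7), with $\Phi'$ in place of $\Phi$. Then (S1) and (7) give
$$\|d_{\beta'}\|\le K(1+N+n/\sqrt H). \tag{13}$$

We turn to the second half of (11). If $M^2(p^+)^4\le\varepsilon^2n/2$, it follows from Lemma 3.1(a). Otherwise $p^+\ge n^{-1/4}$ and $p^+/p=1+o(1)$, so Lemma 3.3 applies with $h=1/(Mp^2)$. If $G>2h^{-2}$, then $G^+\ge\frac23G$ suffices.

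So assume $G\le2h^{-2}$. Lemma 3.3(b), with (7), (12) and (13), gives
$$\|d_{\beta'}\|\le Knh,\qquad \gamma\ge\frac{\kappa}{nh},\qquad \Delta p\ge\kappa\min\{1,nh^2\}.$$
Also $|\Delta y|\le Knh^2\le K\varepsilon^{-2}$, so $\varepsilon^2|\pi_Y|\le K\varepsilon^2n\le Kh^{-2}$. Put $\sigma=\gamma\Delta p=p^+-p>0$. Summing (1) over the tangents and using (2) and Lemma 3.3(a), we obtain
$$h^2G^+\ge1-K\gamma+\kappa\sigma^2/h^2 .$$
We need $h^2G^+\ge(p^+/p)^4$, and $(p^+/p)^4\le1+5\sigma/p$. The gain $\sigma^2/h^2$ dominates both losses, because
$$\frac{\sigma^2/h^2}{\gamma}\ge\kappa\min\Big\{\frac1{nh^3},\,nh\Big\}\ge\kappa\min\{\varepsilon^3\sqrt n,\ \varepsilon^{-3}\},$$
$$\frac{\sigma^2/h^2}{\sigma/p}\ge\kappa\,\frac ph\min\Big\{\frac1{nh^2},\,1\Big\}\ge\kappa\varepsilon^2\,\frac ph .$$
Both right-hand sides exceed any given constant when $\varepsilon$ is small and $n$ is large. □

**Proposition 4.4** *More than $\varepsilon^4n$ steps separate the first iterate with $g\le10$ from the first with $g\le1/(10B)$.*

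Proof. Suppose not.

*Step 1: two iterates that must occur.* From the first iterate with $g\le10$ to the first with $g\le4$, $u$ falls from at least $10$ to at most $5$. So $E_{-B}$ rises by at least $(\ln2-0.21)W$. By Lemma 4.2, a bound above $-B$ was generated at some iterate $k_1$ with $g>4$. By Lemma 4.1(a) and (c), this iterate lies in the zone and has $p\le K_1/\sqrt n$.

From the first iterate with $g\le1/B$ to the first with $g\le1/(10B)$, $u$ falls from at least $0.99$ to at most $0.6$. So $E_{-1/2}$ rises by at least $(\ln1.65-0.042)W$. By Lemmas 4.2 and 4.1, some iterate with $1/(10B)<g<1$ has $p>\frac12$. Let $k_4$ be the first such iterate. All bounds used before $k_4$ are at most $-\frac12$.

Let $k_2$ be the first iterate with $g\le2$. Let $k_3\le k_4$ be the first iterate after $k_1$ with $p>2K_1/\sqrt n$.

*Step 2: the iterates stay at the wall until they meet roof 1.* Let $k_1\le k<k_3$, and let $\beta$ be as in Lemma 3.1(c). Since $p\le p_1/4$, we have $w_j\ge p_j^2/2$ for $j\ge1$. We use the sums
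$$\sum_{j\ge1}p_j^{-2}=O(M),\qquad \sum_{j\ge1}p_j^{-4}=O(M^{4/3}).$$
The first, with $G\ge\varepsilon^2n/2$, gives $y\le4/(\varepsilon^2n)$. Thus $|\Delta y|\le y\|d_\beta\|\le K\varepsilon^{-7/2}n^{-1/2}$, and $|\Delta p|\le p\|d_\beta\|\le K\varepsilon^{-3/2}$. From
$$|\nu_j|\le2p_j^{-2}+4p_j^{-4}(|\Delta y|+2p_j|\Delta p|)\qquad(j\ge1) \tag{14}$$
we get $\sum_jp_j|\nu_j|=O(\varepsilon n)$. As $\pi_+=o(n)$, equations (2) and (10) yield
$$\pi_-+\chi\rho_1=\theta\beta+O(\varepsilon n). \tag{15}$$
Now $\beta'\ge\hat\beta\ge n/(B^3+B)$. By (1), the quantity $Q=1/p+\chi/r_1$ therefore satisfies
$$Q^+\ge(1-\gamma)Q+\gamma\kappa n. \tag{16}$$
So $Q\ge\sqrt n/K_1$ up to and including $k_3$. At $k_3$ this forces $r_1=o(1)$, hence $g<1$. In particular $k_2<k_3$.

For $k_1\le k\le k_2$ we have $r_0\le K/n$, $p\le K/\sqrt n$ and $g=u+r_0-1+\theta p$. Hence $\|c_p\|\le K/\sqrt n$ and $\gamma\ge\kappa/\sqrt n$. Lowering $g$ from above $4$ to $2$ thus takes at least $\kappa\sqrt n$ steps, and their values of $\gamma$ sum to at least $\kappa$. By (16), $Q\ge\kappa n$ from $k_2$ through $k_3$. Consequently
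$$p\le K/n\ \text{ at }k_2,\qquad r_1\le K/n\ \text{ at }k_3 .$$

*Step 3: LB 2 jumps at $k_2$.* We show that $\beta=100W$ is admissible there. Both $|\Delta p|$ and $|\Delta y|$ are now at most $K\varepsilon^{-7/2}n^{-1/2}$. So (14) gives $\sum_{j\ge1}|\nu_j|=O(M)$, and $\pi_Y=(1+o(1))W'$. By (2), (10) and (15),
$$0<\nu_0<n,\qquad 0<\pi_-<n,\qquad \rho_0,\ \pi_U=100W+O(\varepsilon^2n).$$
Hence $\tilde y=\nu_0y^2$, $\tilde p=\pi_-p^2$ and $\tilde r_0=\rho_0r_0^2$ are positive and $o(n^{-1/2})$. It follows that $\tilde v$ satisfies the walls, tangents and caps.

Since $u=3+o(1)$, the value $\tilde u=\pi_Uu^2/W$ lies in $[800,1000]$, and $\tilde g=\tilde u-1+o(1)$. Roof $0$ is therefore the lowest roof at $\tilde v$, so all roofs hold there. Thus $\tilde v$ is feasible. By (3) and Lemma 3.2,
$$-\beta z(\beta)\le9.1W+\beta+O(\varepsilon^2n)\le1.1\beta .$$
So $z\ge-1.1$ from $k_2$ on.

*Step 4: the passage along the polygon.* At $k_3$ we have $p\le3K_1/\sqrt n$, so (11) holds for a suitable constant $K_0$. By Lemma 4.3 it holds through $k_4$. At each of these iterates with $\frac14\le p\le\frac12$, Lemma 3.3(a) gives $|p^+-p|\le K/M$. Every other step changes $p$ by $o(1)$. Hence $k_4-k_3\ge\kappa M>\varepsilon^4n$, a contradiction. □

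Returning to the original coordinates, we obtain the main result.

**Theorem 4.5** *For every $\Lambda\ge1$ and $\lambda_0\in(0,\frac12]$ there are $\kappa>0$ and $n_0$ with the following property. For $n\ge n_0$ and $240\le t\le\kappa n$, there is a problem (P) with $n$ variables and $n-4$ equations, and a central pair $(x^0,s^0)$ with $(x^0)^Ts^0=\Theta(1)$, such that:*

*(a) every bounded-step algorithm with these parameters and any $q\in[n+\sqrt n,2n]$, started at $x^0$ with $z=-\infty$, needs at least $\kappa nt$ iterations to reach $c^Tx-v(P)\le2^{-t}$;*

*(b) on the problem obtained for $\Lambda=2$ and $\lambda_0=\frac14$, Algorithms 2a and 1c′ take $\Theta(nt)$ iterations from this start.*

Proof. Take $T=\lfloor t/80\rfloor$. Then $3\le T\le\varepsilon^5n$ if $\kappa$ is small. Since $R<2^{40}$ and $v(P)\le0$, precision $t$ requires $g\le R^{-2T}$. The run must therefore cross the disjoint ranges of Proposition 4.4 for $\ell=2,\dots,T-1$. There are $T-2\ge t/320$ of them, which proves (a). Part (b) follows from (a) and Proposition 2.2. □

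The $O(\sqrt n\,t)$ results of [8, 11] assume that the primal-dual potential at the start is $O(\sqrt n\,t)$. At our central pair it equals $\sqrt n\ln((x^0)^Ts^0)=O(\sqrt n)$. So Todd's basic algorithm and Liao's Algorithm 2 solve these same problems, from the same point, in $O(\sqrt n\,t)$ iterations.

## 5 Conclusion

The $O(\sqrt n\,t)$ analysis in [8] treats $q/(c^Tx-z)$ as a lower estimate of $q/(x^Ts(x))$. This requires $c^Tx-z\ge x^Ts(x)$, which is stronger than the validity of $z$ and is not enforced by LB 2. Theorem 4.5 shows that no other analysis can recover the complexity stated for Algorithm 2a. For $t$ proportional to $n$, adding LB 2 to Algorithm 2 raises the iteration count on our examples from $O(n^{3/2})$ to $\Theta(n^2)$. No retuning of the direction, the step length or $q$ within the bounded-step model improves the order.

Our proof uses the upper bound on the step length throughout, so it does not settle the line-search variants of [8]. It also uses two constraints for each passage along the polygon, which leaves the worst case open when $t$ is much larger than $n$.

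## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

[2] K. M. Anstreicher. On the performance of Karmarkar's algorithm over a sequence of iterations. *SIAM Journal on Optimization*, 1:22–29, 1991.

[3] D. Bertsimas and X. Luo. On the worst case complexity of potential reduction algorithms for linear programming. *Mathematical Programming*, 77:321–333, 1997.

[4] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[5] R. M. Freund. Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function. *Mathematical Programming*, 51:203–222, 1991.

[6] C. C. Gonzaga. Polynomial affine algorithms for linear programming. *Mathematical Programming*, 49:7–21, 1990.

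[7] N. K. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[8] A.-P. Liao. Some variants of Todd's low-complexity algorithm. Technical Report 1032, School of Operations Research and Industrial Engineering, Cornell University, 1992.

[9] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online, 2014.

[10] M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming*, 62:153–197, 1993.

[11] M. J. Todd. A low complexity interior point algorithm for linear programming. *SIAM Journal on Optimization*, 2:198–209, 1992.

[12] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

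[13] Y. Ye. An $O(n^3L)$ potential reduction algorithm for linear programming. *Mathematical Programming*, 50:239–258, 1991.
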